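# PACKING, COVERING AND PARTITIONING PROBLEMS WITH FEW DISJOINT OBSTRUCTIONS TO STRONG UNIMODULARITY

Claude

*Autonomous unpublished manuscript*

Call a square submatrix of a 0-1 matrix *bad* if it is nonsingular but cannot be permuted to triangular form. The strongly unimodular matrices are those with no bad submatrix. We show that, for every fixed $k$, linear 0-1 programs with packing, covering and partitioning constraints (all right-hand sides equal to 1) can be solved in polynomial time when the constraint matrix has at most $k$ pairwise disjoint bad submatrices, or is a composition of such matrices. The case $k=0$ is the class treated by Crama, Hammer and Ibaraki. The result also contains the theorem of Fiorini, Joret, Weltge and Yuditsky on stable sets in graphs with few disjoint odd cycles, which serves as a subroutine. The degree of the polynomial depends on $k$. We show that the problem is W[1]-hard in $k$, and that it becomes NP-hard for $k=1$ if a single right-hand side is arbitrary.

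## 1 INTRODUCTION

Let P denote the problem

$$\max\ wx\quad\text{s.t.}\quad A_1x\le e,\quad A_2x\ge e,\quad A_3x=e,\quad x\in\{0,1\}^n .$$

Here $w$ is rational and $e$ is the all-ones vector. The *packing* rows $A_1$, the *covering* rows $A_2$ and the *partitioning* rows $A_3$ together form a 0-1 matrix $A$.

A square submatrix of $A$ is *bad* if it is nonsingular and no permutation of its rows and columns makes it triangular. Matrices without bad submatrices are called *strongly unimodular* (SU). Crama, Hammer and Ibaraki [6] proved that P can be solved efficiently when $A$ is SU. Their algorithm reduces P, through the work of Yannakakis [20], to matching and stable set problems on bipartite graphs.

We ask how many bad submatrices can be tolerated. Let $\nu(A)$ be the largest number of bad submatrices of which no two share a row or a column. Thus $A$ is SU exactly when $\nu(A)=0$. Our main result, Proposition 10, implies the following.

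> *For every fixed $k$, problem P can be solved in polynomial time for all matrices with $\nu(A)\le k$, and for all matrices built from these by composition.*

Composition is the operation used in [5], [6] to build SU matrices, and is recalled in Section 2.

The closest earlier result is due to Fiorini, Joret, Weltge and Yuditsky [11], who solve the weighted stable set problem in graphs with at most $k$ disjoint odd cycles. This is the special case of our statement in which every row is a packing row with two ones. We allow any number of ones in each row and column, and all three types of constraints.

Other extensions of the SU case go in different directions. Linear programming solves P for totally unimodular matrices, and more generally for balanced ones [12]. The integer programming algorithms of [1], [2], [11], [13] require bounded subdeterminants, and that of [16] requires two nonzeros per row. Shi [19] counts disjoint imbalanced circuits instead of submatrices, and obtains an algorithm when the matrix represents a graphic matroid. Already for $k=2$, our matrices can have arbitrarily large subdeterminants and be arbitrarily far from balanced (see the Example in Section 5).

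The gain over [6] lies in the class of matrices, not in speed. The degree of our polynomial is large and depends on $k$. Proposition 11 shows that, under standard assumptions, neither this dependence nor the restriction on the right-hand sides can be dropped.

Section 2 collects the results that we use. Section 3 describes the steps which transform an instance into simpler ones. Section 4 proves two structural results, which guarantee that these steps suffice. Section 5 assembles the algorithm.

## 2 SURVEY OF PREVIOUS RESULTS

As in [6], we work with the bipartite graph $G$ of $A$. Its vertices are the *rows* and the *columns*, and its edges are the ones of $A$. We write $G[U]$ for the subgraph induced by $U$, and $N(U)$ for the set of vertices outside $U$ with a neighbor in $U$. An *obstruction* is a set $U$ such that $G[U]$ is not SU. So $\nu(G)=\nu(A)$ is the maximum number of disjoint obstructions.

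A cycle of $G$ is *unbalanced* if its length is 2 modulo 4. Let $\pi(G)$ be the maximum number of vertex-disjoint unbalanced cycles. The graphs with $\pi(G)=0$ are called *restricted unimodular* (RU). Every RU graph is SU, but $\pi$ is unbounded on SU graphs, as complete bipartite graphs show.

We denote by $K(R,C)$ the complete bipartite graph with row set $R$ and column set $C$. By a *biclique* of $G$ we always mean a maximal subgraph $K(R,C)$ with $|R|,|C|\ge2$. The next statement is part of the decomposition theorem of Conforti and Rao (see also Proposition 2 of [6]).

**Proposition 1** [5] *Let $G$ be SU.*

*(a) If $K(R,C)$ is a biclique of $G$, then every path from $R$ to $C$ uses one of its edges.*

*(b) If $G$ has no cycle of length 4, then $G$ is RU.*

In case (a) the edges of the biclique form an edge cut, so every cycle contains an even number of them.

A *split* of a connected graph $G$ is a partition $(V_1,V_2)$ of its vertices, with $|V_1|,|V_2|\ge2$, such that the edges between $V_1$ and $V_2$ are exactly all pairs between two sets $F_1\subseteq V_1$ and $F_2\subseteq V_2$. For $v_i\in F_i$, we then call $G$ the *composition* of $G[V_1\cup\{v_2\}]$ and $G[V_2\cup\{v_1\}]$. A connected graph without a split is *prime*. A split can be found in polynomial time if there is one [7]. Put

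$$\nu^*(G)=\max\{\nu(G'): G'\text{ is a prime induced subgraph of }G\}.$$

Clearly $\nu^*(G)\le\nu(G)$. A connected induced subgraph with at least two vertices on each side of a split has a split itself. Hence every prime induced subgraph of a composition is isomorphic to an induced subgraph of one of the two parts, and composition preserves the condition $\nu^*\le k$.

Our algorithm calls three known ones.

**Proposition 2** *The following tasks take polynomial time:*

*(a)* [20] *recognizing RU graphs, and solving P on them;*

*(b)* [8] *solving a linear 0-1 program with integral right-hand sides whose matrix has entries $0,\pm1$ and at most two nonzeros per column;*

*(c)* [11, Theorem 2] *for fixed $k$, finding a maximum weight stable set in a graph without $k+1$ vertex-disjoint odd cycles.*

The remaining results are needed only in the analysis.

**Proposition 3** [9] *For every $q$ there is $\eta(q)$ such that every graph has either $q$ vertex-disjoint cycles or a set of at most $\eta(q)$ vertices meeting all cycles.*

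A *separation* of $G$ is a pair $(G_1,G_2)$ of edge-disjoint subgraphs with union $G$. Its *order* is the number of their common vertices. A *tangle* of order $\theta$ is a set $\mathcal T$ of separations of order less than $\theta$ with three properties:

- for each separation $(G_1,G_2)$ of order less than $\theta$, either it or $(G_2,G_1)$ is in $\mathcal T$;
- $G$ is not the union of the first parts of three members of $\mathcal T$;
- no first part contains all vertices of $G$.

For $Y\subseteq V(G)$, let $\rho(Y)$ be the least order of a member $(G_1,G_2)$ with $Y\subseteq V(G_1)$, or $\theta$ if there is none.

**Proposition 4** *(a)* [18, Section 12] *$\rho$ is the rank function of a matroid on $V(G)$.*

*(b)* [15, Theorem 1.2] *For every $g$ there is $\theta(g)$ with the following property. Let $\mathcal T$ have order at least $\theta(g)$, and let $F$ be an independent set of size $g$ in its matroid. Then $G$ has disjoint connected vertex sets $B(i,j)$, $1\le i,j\le g$, such that each $B(1,j)$ contains a vertex of $F$, and an edge joins $B(i,j)$ to $B(i',j')$ whenever $|i-i'|+|j-j'|=1$.*

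## 3 THE REDUCTION STEPS

It is convenient to use a variant Q of P which is always feasible. In Q, each row is either a packing row or a covering row with a *penalty* $p_i\ge0$. A solution is a set of columns containing at most one neighbor of each packing row. Its value is its weight, minus the penalties of the covering rows which have no neighbor in it. The *contribution* of a vertex set $D$ is the part of this value due to the rows and columns in $D$. We scale all data to integers. Throughout, $M$ denotes an integer larger than three times the sum of the absolute values of the weights and penalties in the instance at hand.

To write P in this form, give each covering row the penalty $M$. Turn each partitioning row into a packing row, and add $M$ to the weight of each of its neighbors. Up to a constant, the value of a solution is then $wx$ minus $M$ for each violated constraint of P. So solving Q either solves P or shows it to be infeasible. Conversely, each penalty can be expressed by a new column of degree one. Hence Q is polynomial on RU graphs, by Proposition 2(a).

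### 3.1 Branching.

Fixing a column to 0 deletes it. Fixing a column $c$ to 1 deletes $c$, the rows adjacent to $c$, and the columns which share a packing row with $c$. Isolated rows contribute a constant and are also deleted.

To *branch* on column sets $C_1,\dots,C_t$, we prescribe for each $i$ either that no column of $C_i$ is chosen, or that one specified column of $C_i$ is chosen. Inconsistent prescriptions are discarded. This gives at most $(n+1)^t$ instances of Q on induced subgraphs of $G$, called *branches*. Every solution belongs to some branch, so solving all branches solves Q.

If $K(R,C_i)$ is a subgraph of $G$, then no branch contains any of its edges, because either $C_i$ or $R$ is deleted. Likewise, branching on $N(r)$ removes the row $r$, and branching on $\{c\}$ removes the column $c$.

### 3.2 $G$ has a split.

The following is the reduction of [6], arranged so that no vertices are added.

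**Proposition 5** *Let $\mathcal C$ be a class of bipartite graphs, closed under induced subgraphs, on which Q is polynomial. Then Q is polynomial on the graphs whose prime induced subgraphs all belong to $\mathcal C$.*

**Proof.**

1\. Components can be treated separately, so let $G$ be connected and not prime. Take a split $(V_1,V_2)$ and $v_1\in F_1$. If $G[V_2\cup\{v_1\}]$ has a split $(U_1,U_2)$ with $v_1\in U_1$, then $U_2$ is a side of a split of $G$, and is smaller than $V_2$. We may therefore assume that $G[V_2\cup\{v_1\}]$ is prime. Then $G[V_2]\in\mathcal C$.

Let $K(R,C)$ be formed by the edges between $V_1$ and $V_2$. The two sides interact only through the number $z$ of chosen columns in $C$. If $R$ contains a packing row, then $z\le1$ is required. Apart from this, it matters only whether $z=0$. Subject to this requirement, let $\omega_0$ and $\omega_1$ be the best contributions of $V_2$ when $z=0$ and when $z\ge1$. Both are finite, and are found by fixing columns of $C$ and solving Q on induced subgraphs of $G[V_2]$.

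2\. We replace $V_2$ by a single vertex, as follows.

- If $C\subseteq V_2$, use a column adjacent to $R$, of weight $\omega_1-\omega_0$.
- If $R\subseteq V_2$ and $R$ contains a packing row, use a packing row adjacent to $C$, and add $\omega_1-\omega_0$ to every weight in $C$.
- If $R\subseteq V_2$ consists of covering rows, then $\omega_1\ge\omega_0$. Use a covering row adjacent to $C$, with penalty $\omega_1-\omega_0$.

In each case, the new objective differs by a constant from the old objective optimized over $V_2$. The new graph is isomorphic to a smaller induced subgraph of $G$, so we can iterate. Each iteration lengthens the numbers by only $O(\log |V(G)|)$ bits. □

### 3.3 $G$ has a core of rows.

Call $X\subseteq V(G)$ a *core* if it consists only of rows or only of columns, and every component of $G-X$ is RU and has at most two neighbors in $X$. If $X$ is a core of $G$, then $X\cap V(G')$ is a core of every induced subgraph $G'$.

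In the next two proofs we describe the components with two neighbors. Those with fewer neighbors are treated in the same way, and give only linear or constant terms.

**Proposition 6** *Given a core consisting of rows, Q can be solved in polynomial time.*

**Proof.** Let $D$ be a component of $G-X$ with neighbors $r,s$. Introduce 0-1 variables $y_{Dr},y_{Ds}$, which indicate whether a chosen column of $D$ is adjacent to $r$ and to $s$. Let $f_D(y_{Dr},y_{Ds})$ be the best contribution of $D$ compatible with these values and with the packing rows in $D\cup\{r,s\}$. We compute it by branching on $N(r)\cap D$ and $N(s)\cap D$ in $G[D\cup\{r,s\}]$, since all branches are RU. Impossible pairs of values are assigned $-M$.

The problem is now to maximize $\sum_D f_D-\sum_r p_rz_r$ in 0-1 variables, where $r$ runs over the covering rows of $X$, subject to

$$\sum_D y_{Dr}\le1\quad(r\in X\text{ packing}),\qquad \sum_D y_{Dr}+z_r\ge1\quad(r\in X\text{ covering}).$$

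Each $f_D(y,y')$ is an affine function plus a term $Jyy'$. We remove this term with a new 0-1 variable $z$. If $J\le0$, replace it by $Jz$ and impose $y+y'-z\le1$. If $J>0$, replace it by $Jy-Jz$ and impose $y-y'-z\le0$. Every variable then occurs in at most two constraints, and Proposition 2(b) applies. □

### 3.4 $G$ has a core of columns.

Here we replace components by short paths, as is done for stable sets in [4], [11]. The point is that the paths can be given the right parity.

**Proposition 7** *Fix $k$. Given a core consisting of columns in a graph with $\pi(G)\le k$, Q can be solved in polynomial time.*

**Proof.**

1\. Let $D$ be a component of $G-X$ with neighbors $a,b$. Let $f_D(x_a,x_b)$ be the best contribution of $D$ when $x_a,x_b$ are fixed. This is an RU problem. It is infeasible only if $x_a=x_b=1$ and some packing row of $D$ is adjacent to both $a$ and $b$. In that case we put $f_D(1,1)=-M$. The coefficient of $x_ax_b$ in $f_D$ is

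$$J_D=f_D(0,0)+f_D(1,1)-f_D(1,0)-f_D(0,1).$$

**Claim.** *If $J_D\ne0$, there is a path from $a$ to $b$ with interior in $D$ whose length, modulo 4, is 2 when $J_D<0$ and 0 when $J_D>0$.*

In the infeasible case, $J_D<0$ and there is a path of length 2. Otherwise, take optimal column sets $S,S'\subseteq D\cup\{a,b\}$ for the assignments $(1,0),(0,1)$ if $J_D<0$, and for $(1,1),(0,0)$ if $J_D>0$. For each row of $D$ with neighbors in both $S\setminus S'$ and $S'\setminus S$, choose one neighbor of each kind and join the two by a *link*. Let $Y$ be the set of columns reachable from $a$ along links.

Suppose that $b\notin Y$. Then $S\triangle Y$ and $S'\triangle Y$ realize the other two assignments. They have the same union and intersection as $S,S'$, and each contains exactly one end of every link. A packing row of $D$ with two neighbors in $S\cup S'$ has these two linked, so both new sets are feasible. A row of $D$ covered by both $S$ and $S'$ has a neighbor in $S\cap S'$ or carries a link, so both new sets cover it. A row covered by one of $S,S'$ is covered by at least one new set. Thus the sum of the two contributions does not decrease, which contradicts the sign of $J_D$.

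So a path of links joins $a$ to $b$. Different links use different rows, and we obtain a path of $G$ of twice the length. Every link joins $S\setminus S'$ to $S'\setminus S$. Hence the number of links is odd if $J_D<0$ and even if $J_D>0$. This proves the Claim.

2\. For suitable numbers $w'_a$, the objective equals, up to a constant,

$$\sum_{a\in X}w'_ax_a+\sum_{D:J_D>0}J_D(1-x_a)(1-x_b)+\sum_{D:J_D<0}|J_D|(1-x_ax_b),$$

where $a,b$ are the neighbors of $D$. Build a graph $\Gamma$ starting from $X$, with weights $w'_a$. If $J_D>0$, join $a$ and $b$ by a new path with one inner vertex. If $J_D<0$, use a path with two inner vertices. Each inner vertex has weight $|J_D|$. The displayed expression is the largest weight of a stable set of $\Gamma$ whose intersection with $X$ is given by $x$.

Replace each of these paths by the path of $G$ given by the Claim. This doubles lengths modulo 4, and so turns disjoint odd cycles of $\Gamma$ into disjoint unbalanced cycles of $G$. Hence Proposition 2(c) applies to $\Gamma$. □

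## 4 THE STRUCTURE OF THE CONSTRAINT GRAPH

### 4.1 $G$ has few disjoint obstructions.

We first show that a bounded amount of branching turns a bound on $\nu$ into a bound on $\pi$ for prime subgraphs. The proof grows a subgraph of small degree one ear at a time. This is a standard device in Erdős–Pósa type arguments (see [3]). Here it is controlled by parities of intersections with bicliques.

Call a set of columns *$(k,t)$-simple* if it arises from the set of common neighbors of at most $3k+2$ rows by removing at most $t$ columns. The common neighbors of the empty set of rows are all the columns.

**Proposition 8** *For every $k$ there is $t=t(k)$ with the following property. If $\nu(G)\le k$, there are a set $Z^*$ of at most $t$ vertices and a list $\mathcal K$ of at most $t$ complete bipartite subgraphs, with $(k,t)$-simple column sets, such that $\pi(G')\le k$ for every prime induced subgraph $G'$ of $G-Z^*$ which contains no edge of a member of $\mathcal K$.*

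**Proof.** Put $s=6k+4$, $\lambda=6s$ and $q=(k+1)(2s(\lambda+1)+1)$.

1\. Let $K=K(R,C)$ be a biclique of an induced subgraph $G_0$ of $G$. Choose a minimal $R_0\subseteq R$ whose set of common neighbors in $G_0$ is $C$. For each $r\in R_0$, some column is adjacent to every row of $R_0$ except $r$. These rows and columns form a square matrix with zeros exactly on the diagonal. Its principal $3\times3$ submatrices have determinant 2, so they are bad. Hence $|R_0|\le3k+2$.

Choose $C_0\subseteq C$ symmetrically. If necessary, enlarge $R_0$ within $R$ and $C_0$ within $C$ to have two elements. We call $W=R_0\cup C_0$ the *witness* of $K$. Note that $|W|\le s$.

Let $D$ be a cycle of $G_0$ with an odd number of edges in $K$. The part of $K$ in $G[V(D)\cup W]$ is a biclique of that graph, by the choice of $W$. By Proposition 1(a), $V(D)\cup W$ is therefore an obstruction.

2\. We construct a list $\mathcal K$, in which repetitions are allowed, and a subgraph $H$. Both are initially empty. Each member of $\mathcal K$ comes with a witness. At all times, $Z$ is the set of vertices lying in the witnesses of $\lambda$ members, and $H$ is a subgraph of $G-Z$.

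An edge set is *even* if it has even degree at every vertex. The even sets of $H$ form a vector space over $GF(2)$, whose dimension is the *cycle rank* of $H$. For an edge set $E$, let $\phi(E)\in GF(2)^{\mathcal K}$ record the parity of its intersection with each member of $\mathcal K$. We maintain the condition

$$H\text{ has maximum degree at most 4, and }\phi\text{ is injective on the even sets of }H.\tag{1}$$

An *ear* is a subgraph of $G-Z$ with no edge in $H$, which is either a path meeting $H$ exactly in its two ends or a cycle meeting $H$ in at most one vertex. The vertices that it shares with $H$ must have degree at most 2 in $H$. We apply the following moves as long as possible.

(i) Add to $H$ an ear joining two different components of $H$. This does not change the even sets.

(ii) Add to $H$ any other ear, and append to $\mathcal K$ a biclique of $G-Z$ with its witness in $G-Z$, provided that (1) then holds. Afterwards update $Z$, and delete its new vertices from $H$.

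**Claim 1.** *The number $\ell$ of moves (ii) never exceeds $6\eta(q)$.*

No vertex lies in more than $\lambda$ witnesses, and $|Z|\le s\ell/\lambda=\ell/6$. The ear of a move (ii) raises the cycle rank by one. Deleting a vertex of degree at most 4 lowers it by at most 3. So $H$ has cycle rank at least $\ell/2$. If $\ell>6\eta(q)$, no $\eta(q)$ vertices meet all cycles of $H$, and Proposition 3 gives disjoint cycles $D_1,\dots,D_q$ in $H$.

By (1), the vectors $\phi(D_i)$ are linearly independent. A nonzero term of a nonzero $q\times q$ minor gives members $K_1,\dots,K_q$, at distinct places in the list, such that $D_i$ has an odd number of edges in $K_i$. Let $W_i$ be the witness of $K_i$. Since $Z$ only grows, part 1 shows that each $U_i=V(D_i)\cup W_i$ is an obstruction.

If $i\ne j$ and $U_i$ meets $U_j$, then $W_i$ meets $U_j$ or $W_j$ meets $U_i$. Each $W_i$ meets at most $s(\lambda+1)$ of the sets $U_j$. So the intersection graph of the $U_i$ has average degree at most $2s(\lambda+1)$. By Turán's theorem, $k+1$ of them are pairwise disjoint. This contradicts $\nu(G)\le k$ and proves Claim 1.

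The moves (ii) raise the number of components of $H$ by at most $\ell+3|Z|\le2\ell$ in total. Hence there are at most $2\ell$ moves (i), and the construction stops. Let $Z^*$ consist of the final $Z$ and the vertices of degree at least 3 in the final $H$. Each move creates at most two vertices of the latter kind, so $|Z^*|\le7\ell$. Put $t=42\eta(q)$. By part 1, the column sets in $\mathcal K$ are $(k,t)$-simple.

3\. Let $G'$ be as in the statement.

**Claim 2.** *If $K'$ is a biclique of $G'$, then every cycle $D$ of $G'$ has an even number of edges in $K'$.*

Extend $K'$ to a biclique $K$ of $G-Z$. By maximality, the part of $K$ in $G'$ is $K'$. Let $\phi'$ be $\phi$ with one further coordinate for $K$.

Since $D$ avoids $Z^*$, its edges outside $H$ are partitioned into ears $O$. No move is possible. So, for each such $O$, there is a nonempty even set $E_O$ of $H\cup O$ with $\phi'(E_O)=0$. By (1), $E_O$ is not contained in $H$, and therefore contains all edges of $O$. Thus $E=D+\sum_OE_O$ is an even set of $H$, and $\phi'(E)=\phi'(D)$. The hypothesis on $G'$ gives $\phi(D)=0$. By (1), $E$ is empty. Hence $\phi'(D)=0$, which proves Claim 2.

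Suppose that $G'$ has a cycle of length 4, and hence a biclique $K'=K(R,C)$. A path from $R$ to $C$ avoiding the edges of $K'$ could be closed by one such edge, contrary to Claim 2. So the vertices reachable from $R$ without these edges form one side of a split of $G'$. This is impossible, as $G'$ is prime.

Thus $G'$ has no cycle of length 4. By Proposition 1(b), the vertex set of each unbalanced cycle of $G'$ is an obstruction. Hence $\pi(G')\le\nu(G)\le k$. □

### 4.2 $G$ has few disjoint unbalanced cycles.

We use an observation which underlies the decomposition of RU graphs in [20]:

$$\text{three internally disjoint paths between a row and a column contain an unbalanced cycle.}\tag{2}$$

Indeed, their lengths are odd, so two of them are congruent modulo 4.

Call a vertex set of a graph *small* if it induces a connected RU graph and has at most two neighbors. Let $X(G)$ be the set of vertices of $G$ lying in no small set. It can be computed in polynomial time, by testing the components of $G-S$ for all $S$ with $|S|\le2$.

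Alternative (a) below follows the use of resilience in [11]. Part 2 of the proof is a variant of the spider lemma of Liu and Thomas [14, Theorem 3.4], which goes back to Robertson and Seymour.

**Proposition 9** *For every $k\ge1$ there is $u=u(k)$ such that, if $\pi(G)\le k$, then some set $Z$ of at most $u$ vertices satisfies one of the following:*

*(a) every component of $G-Z$ has $\pi\le k-1$;*

*(b) $X(G-Z)$ is a core of $G-Z$.*

**Proof.** Put
$$\tau=36k,\quad h=6\tau^3,\quad g=6h,\quad \theta=\max\{\theta(g),g+1\},\quad u=3\theta+g^3.$$
Assume that (a) holds for no admissible $Z$. Then, for each $S$ with $|S|\le u$, some component of $G-S$ contains $k$ disjoint unbalanced cycles. Let $\beta(S)$ be its vertex set. Since $\pi(G)\le k$, the graph $G-\beta(S)$ is RU. In particular $\beta(S)$ is unique, and $\beta(S')\subseteq\beta(S)$ when $S\subseteq S'$.

1\. We first show that, for $|Z|\le g^3$, every component of $G-Z-X(G-Z)$ is small in $G-Z$. Neighborhoods in this part are taken in $G-Z$.

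Let $D_1,D_2$ be small sets with connected union, neither containing the other. Each contains a neighbor of the other, so $D_1\cup D_2$ has at most two neighbors. Also $D_i$ is an RU component of $G-Z-N(D_i)$, and so misses $\beta(Z\cup N(D_i))$. Therefore $D_1\cup D_2$ misses $\beta(Z\cup N(D_1)\cup N(D_2))$, and induces an RU graph. Thus $D_1\cup D_2$ is small. It follows that the maximal small sets are pairwise disjoint and nonadjacent, as required.

It remains to find $Z$, with $|Z|\le g^3$, such that $X(G-Z)$ contains no row or contains no column.

2\. Let $\mathcal T$ consist of the separations $(G_1,G_2)$ of order less than $\theta$ for which $V(G_1)$ misses $\beta(V(G_1)\cap V(G_2))$. For any three members, the set $\beta$ of the union of their separators misses all three first parts. So $\mathcal T$ is a tangle. In its matroid, $\rho(Y)$ is the least size of a set $S$ with $|S|<\theta$ and $Y\cap\beta(S)=\emptyset$, or $\theta$ if there is none.

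Let $L$ be a flat of rank less than $\theta$, and let $\partial L$ be the set of its vertices with a neighbor outside $L$. Then

$$|\partial L|=\rho(L)\quad\text{and}\quad\beta(\partial L)=V(G)\setminus L.\tag{3}$$

To see this, take $S$ attaining $\rho(L)$. The set $V(G)\setminus\beta(S)$ contains $L$ and has rank at most $|S|$, so it equals $L$. Hence $\partial L\subseteq S$ and $\beta(\partial L)=\beta(S)$. The minimality of $S$ gives $\partial L=S$.

For each $v\in\partial L$, fix a neighbor of $v$ outside $L$, and let $L_v$ be the flat spanned by $L$ and this neighbor. Its rank is $\rho(L)+1$. When $\rho(L)+d<\theta$, define

$$Z(L,0)=\partial L,\qquad Z(L,d)=\partial L\cup\bigcup_{v\in\partial L}Z(L_v,d-1)\quad(d\ge1).$$

**Claim 1.** *If $L'\supseteq L$ is a flat with $\rho(L')\le\rho(L)+d$, then $|\partial L'\setminus Z(L,d)|\le d$.*

If $\partial L\subseteq\partial L'$, this follows from (3). Otherwise take $v\in\partial L\setminus\partial L'$. All neighbors of $v$ lie in $L'$, so $L_v\subseteq L'$. Then $d\ge1$, and induction on $d$ applies to $L_v$. This proves Claim 1.

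A *fork* is a set consisting of a vertex, its *center*, and two of its neighbors. Let $F$ be independent with $p=|F|\le g-3$. Let $L$ be the flat it spans, and put $Z=Z(L,2)$. By (3),
$$|Z|\le p+p(p+1)+p(p+1)(p+2)\le g^3 .$$

**Claim 2.** *Every $v\in X(G-Z)$ is the center of a fork which extends $F$ to an independent set of size $p+3$.*

If $v\in L$, then $v\notin\beta(Z)$ by (3), and the component of $G-Z$ containing $v$ is small. So $v\notin L$.

Let $L'$ be the flat spanned by $F\cup\{v\}\cup N(v)$, and suppose that $\rho(L')\le p+2$. We have $v\in L'\setminus\partial L'$. By (3), the component of $G-Z-\partial L'$ containing $v$ is RU. By Claim 1, it has at most two neighbors in $G-Z$. This contradicts $v\in X(G-Z)$. Hence $\rho(L')\ge p+3$, and the independent set $F\cup\{v\}$ can be augmented by two neighbors of $v$. This proves Claim 2.

Starting from $F=\emptyset$, try to add $h$ disjoint forks centered at rows and then $h$ centered at columns, keeping $F$ independent. If this fails at some point, Claim 2 shows that $X(G-Z)$ contains no row or no column, and (b) holds. Assume therefore that it succeeds. We shall find $k+1$ disjoint unbalanced cycles, a contradiction.

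3\. Now $|F|=g$. Take the sets $B(i,j)$ of Proposition 4(b), and fix one edge between each neighboring pair. Call $i$ the *level* and $j$ the *position* of $B(i,j)$. Each $B(1,j)$ contains exactly one vertex $v_j$ of $F$.

Among $k+1$ disjoint groups of three consecutive levels, one induces an RU graph. Let $\ell\ge2$ be its middle level. For $1<j<g$, consider the three fixed edges from $B(\ell,j)$ to $B(\ell,j-1)$, $B(\ell-1,j)$ and $B(\ell,j+1)$. In a spanning tree of $B(\ell,j)$, some vertex $c_j$ is joined to their ends by three paths, possibly trivial, which share only $c_j$.

For $2\le j\le g-2$, the vertices $c_j$ and $c_{j+1}$ are joined by three internally disjoint paths within this group of levels:

- one goes directly from $B(\ell,j)$ to $B(\ell,j+1)$;
- one goes through $B(\ell-1,j)$ and $B(\ell-1,j+1)$;
- one goes through $B(\ell,j-1)$, along level $\ell+1$, and through $B(\ell,j+2)$.

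By (2), the $c_j$ are all rows or all columns. From now on we use only the $h$ forks whose centers are of the other kind.

By moving along level $\ell$ and along fixed positions, we obtain two kinds of connections. Any two vertices $v_j,v_{j'}$ are joined by a path. Any three vertices $v_j,v_{j'},v_{j''}$ with $j<j'<j''$ are joined to $c_{j'}$ by three paths sharing only $c_{j'}$. In both cases the paths contain no other vertex of $F$, and stay between the extreme positions involved.

4\. Divide the positions into $\tau$ intervals of length $g/\tau=h/(6k)$. The sets $B(i,j)$ with $j$ in one interval form a *strip*. The *pattern* of a fork is the multiset of the strips containing its three vertices. There are at most $\tau^3$ patterns.

Any $3k$ strips meet at most $h/2$ of our forks. At least $h/2=3\tau^3$ forks avoid them, and three of these have the same pattern. We can therefore choose successively $k+1$ patterns, no two sharing a strip, each belonging to three forks. It suffices to find an unbalanced cycle within the strips of each chosen pattern.

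Let $Y_1,Y_2,Y_3$ be forks with the same pattern, and let $v$ be the center of $Y_1$. Let $I$ be a strip containing as many vertices of $Y_1$ as possible. Start with the three paths, one of them trivial, from $v$ to the vertices of $Y_1$. At most two of them end outside $I$, and these end in different strips. Assign to each of these paths its own fork among $Y_2,Y_3$. Extend the path within the strip where it ends to the vertex of the assigned fork in that strip. Then continue along edges of this fork until $I$ is reached.

The connections of part 3 avoid all other vertices of $F$. So we now have three paths which share only $v$, and which end at three distinct vertices of $F$ in $I$. Within $I$, join these three vertices to one of the $c_j$ as in part 3. This gives three internally disjoint paths between $v$ and $c_j$. One of these two vertices is a row and the other is a column, so (2) gives the required cycle. □

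## 5 THE OPTIMIZATION ALGORITHM

The sets promised by Propositions 8 and 9 have descriptions of bounded size, so we try all candidates. A wrong candidate may lead to a call of a subroutine outside its hypothesis. We therefore stop every call at the polynomial time bound that is valid under its hypothesis, and ignore any output which is not a feasible solution. Solutions are compared by their actual values.

The first procedure is meant for graphs with $\pi(G)\le k$.

**PROCEDURE CYCLES($k$)**

**Step 1.** If $k=0$, solve Q by Proposition 2(a) and stop.

**Step 2.** For every set $Z$ of at most $u(k)$ vertices, branch so as to remove $Z$. For each branch, apply CYCLES($k-1$) to its components and combine the results. If $X(G-Z)$ is a core of $G-Z$, also solve the branch by Proposition 6 or 7.

**Step 3.** Return the best solution found.

**MAIN ALGORITHM**

**Step 1.** Convert P to Q and run the reduction of Proposition 5. Solve each subproblem that it generates by Steps 2–4.

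**Step 2.** Let $t=t(k)$. Enumerate all lists of at most $2t$ column sets, each of which is a single column or is $(k,t)$-simple. Branch on each list.

**Step 3.** Solve each branch by the reduction of Proposition 5, using CYCLES($k$) for its subproblems.

**Step 4.** Return the best solution found.

The following example indicates the range of matrices to which this applies.

**Example.** For every $d$, a large enough Escher wall (see [17]) is a graph $\Gamma$ which has no two disjoint odd cycles, cannot be made bipartite by deleting $d$ vertices, and contains a path on $2d-1$ vertices. Let $A$ be the edge-vertex incidence matrix of $\Gamma$ with one further row, whose ones are at the first, third, fifth, … vertices of this path.

A bad submatrix either uses the further row or contains an odd cycle of $\Gamma$. So $\nu(A)\le2$. The path and the further row give a subdeterminant $\pm d$. After any $d$ rows and columns are deleted, the incidence matrix of an odd cycle remains, so the matrix is still not balanced. Now repeat every row and column many times. This makes $\nu$, $\pi$ and the number of ones in each row and column as large as we like. But $\nu^*$ stays at most 2, since a prime graph with at least four vertices has no two vertices with the same neighborhood. □

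**Proposition 10** *For every fixed $k\ge0$, the main algorithm solves P in polynomial time whenever the graph $G$ of the constraint matrix satisfies $\nu^*(G)\le k$. In particular, it does so when $\nu(A)\le k$, and when $G$ is built by composition from graphs with $\nu\le k$.*

**Proof.**

1\. We show by induction on $k$ that CYCLES($k$) solves Q in polynomial time when $\pi(G)\le k$. This is clear for $k=0$. For $k\ge1$, the procedure makes polynomially many calls, each of polynomial cost. Consider the set $Z$ of Proposition 9. In case (a), every component of every branch has $\pi\le k-1$, and is solved optimally by induction. In case (b), every branch inherits a core and has $\pi\le k$, so it is solved optimally by Proposition 6 or 7. In both cases an optimal solution is among those found.

2\. Next, suppose that Steps 2–4 are applied to a graph with $\nu\le k$. There are polynomially many $(k,t)$-simple sets, and hence polynomially many lists and branches. Take $Z^*$ and $\mathcal K$ from Proposition 8. One of the lists consists of the sets $\{c\}$ for the columns of $Z^*$, the sets $N(r)$ for its rows, and the column sets of the members of $\mathcal K$.

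By Section 3.1, each branch of this list avoids $Z^*$ and all edges of the members of $\mathcal K$. So all its prime induced subgraphs have $\pi\le k$. By part 1 and Proposition 5, Step 3 solves each such branch optimally. Thus Steps 2–4 solve Q in polynomial time on the class of graphs with $\nu\le k$.

3\. This class is closed under induced subgraphs. Since $\nu^*(G)\le k$, it contains all prime induced subgraphs of $G$. A second application of Proposition 5 shows that Step 1 solves Q, and hence P, in polynomial time. □

We close with the two limits mentioned in the Introduction. The second has no counterpart for $k=0$, because SU matrices are totally unimodular.

**Proposition 11** *(a) Problem P on matrices with $\nu(A)\le k$ is W[1]-hard with parameter $k$.*

*(b) If one covering row may have an arbitrary integral right-hand side, then the problem is NP-hard even when $\nu(A)\le1$.*

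**Proof.** Given a graph $\Gamma=(V,E)$, introduce variables $x_v$ for $v\in V$ and $y_f$ for $f\in E$. Maximize $\sum_v x_v$ subject to $x_v+y_f\le1$ for each end $v$ of each edge $f$. The graph of these constraints arises from $\Gamma$ by replacing every edge with a path of length 4, so it is RU. If further rows are added, $\nu$ is therefore at most their number. For a given $y$, the best value is $|V|$ minus the number of vertices incident with selected edges.

(a) Let $V$ be partitioned into $q\ge2$ classes. For each pair of classes, add a covering row which requires a selected edge between them. The value $|V|-q$ can be reached exactly when $\Gamma$ has a clique with one vertex in each class. Deciding this is W[1]-hard with parameter $q$ [10], and here $\nu\le\binom q2$.

(b) Add instead the single row $\sum_f y_f\ge\binom q2$. The value $|V|-q$ can be reached exactly when $\Gamma$ has a clique of size $q$. □
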